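# Convergence Rates for the Hybrid Sampler in a Model for Signature Verification

Claude

*Autonomous unpublished manuscript*

The hybrid sampler of McKeague (2005) alternates births and deaths of spline knots with random-walk updates of time-warping parameters, and is known to be geometrically ergodic. Its rate is studied here as a function of the noise level $\sigma$, for Lipschitz curvatures and with the other parameters held fixed. A geometric bound with time constant $\exp(C/\sigma^2)$ is proved for every starting state, and an example shows that this order is best possible. When the Strauss prior on the knots is strictly repulsive and the warping increments are bounded away from zero, the $L^2$ relaxation time is shown to be $\exp\{\Gamma/\sigma^2+O(1/\sigma)\}$ as $\sigma\to0$. The constant $\Gamma$ is an explicit barrier height in a noise-free registration problem. The remainder is uniform over curvatures with a given bound and Lipschitz constant, and the order of this uniform remainder cannot in general be reduced.

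KEY WORDS: Birth–death sampler; Free-knot splines; Geometric ergodicity; Spectral gap; Strauss process; Time warping.

## 1. INTRODUCTION

A Bayesian analysis of handwriting has to learn a common shape and, at the same time, align each specimen with that shape. The two tasks interfere with each other, because a poor alignment can be partly hidden by distorting the shape. A Markov chain that updates them in turn may therefore remain near a poor alignment for a long time. It is natural to ask how long, and whether the shape updates or the alignment updates are responsible.

McKeague (2005) modeled the curvature of a signature as a time-warped sum of a template and a free-knot linear spline, observed in white noise of level $\sigma$. His Theorem A.1 states that the hybrid sampler for the posterior is geometrically ergodic, without giving a rate. The proof follows Geyer and Møller (1994). It uses a uniform bound on the factor by which one birth can raise the density, and a small set containing configurations with roughly that many knots. This factor is in general exponential in $\sigma^{-2}$, so tracking the constants leads to a doubly exponential bound on the running time.

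Quantitative tools for related samplers have since been developed. Qin (2024) bounded the rate of a trans-dimensional chain in terms of its within-model and between-model rates. Qin, Ju, and Wang (2023) and Ascolani, Roberts, and Zanella (2024) compared hybrid samplers with exact Gibbs samplers, and Kwon, Jones, and Qin (2026) and Kwon (2026) compared deterministic with random scans. These results take rates for the constituent chains as input, and such rates are what is missing in the signature model. Kondratiev, Kuna, and Ohlerich (2013) and Göbel et al. (2026) studied spectral gaps of birth–death dynamics for repulsive pair potentials. The likelihood of a free-knot spline, however, is neither pairwise nor repulsive. Mixing bounds are also available for Bayesian regression trees (Kim and Ročková 2023; Tan, Ronen, Saarinen, and Yu 2024), whose state spaces and moves are different.

The closest precedent for our main formula is in simulated annealing. Holley and Stroock (1988) and Holley, Kusuoka, and Stroock (1989) showed that, on a finite set or a compact manifold, a barrier height governs the spectral gap at low temperature. In the signature model the dimension is unbounded. The number of knots needed for a good fit grows as $\sigma\to0$, and their mutual repulsion creates further barriers.

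We obtain two results for Lipschitz curvatures. The first applies to McKeague's sampler as it stands and gives a singly exponential bound, of optimal order, from every starting state. The second assumes strict repulsion and a positive lower bound on the warping increments. It identifies the exact exponential rate of the $L^2$ relaxation time, with a remainder of optimal order. The main step is to show that, under these two assumptions, the knots relax in time $\exp\{O(1/\sigma)\}$ for every fixed warp. The leading term therefore comes from the registration problem alone.

Section 2 describes the model and gives the results. Section 3 presents two examples that show their sharpness, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. STATISTICAL MODEL AND SAMPLER

The model and sampler are those of McKeague (2005), with the template subtracted from the heights of the knots.

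### 2.1 Preliminaries

The buffer region is $\mathcal B=(0,\tau)\times[-\epsilon,\epsilon]$, with area $|\mathcal B|$. A configuration $x$ is a finite set of knots in $\mathcal B$ with distinct time coordinates, and $|x|$ is their number. The function $f_x$ interpolates linearly between $(0,0)$, the knots, and $(\tau,0)$. Let $\nu$ be $e^{|\mathcal B|}$ times the law of the unit-rate Poisson process on $\mathcal B$. For $\Phi\ge0$ it satisfies

$$\int\sum_{z\subset x}\Phi(z,x\setminus z)\,\nu(dx)=\iint\Phi(z,y)\,\nu(dz)\,\nu(dy).\tag{1}$$

There are $n$ signatures, each with $p$ warping increments $\theta_{ij}$. Put $d=np$ and $\Theta=[a,\tau]^d$, where $0\le a<\tau$. The original model has $a=0$. For $\theta\in\Theta$, the $i$th warp is $h_i=\min(\tilde h_i,\tau)$, where $\tilde h_i(0)=0$ and $\tilde h_i$ increases linearly by $\theta_{ij}$ on $[(j-1)\tau/p,\,j\tau/p]$.

### 2.2 Observation Model

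The data are the tangent angles

$$Z_i(s)=\int_0^s\kappa_i^*(u)\,du+\sigma W_i(s),\qquad 0\le s\le\tau,\quad i=1,\dots,n.$$

We take $\sigma\le1$, which is a choice of the unit of length. The true curvatures $\kappa_i^*$ and the template $\kappa_0$ are assumed to be bounded by $A$ and Lipschitz with constant $A$. They need not be related to each other. Of the noise we assume only that

$$|W_i(s)-W_i(s')|\le A_0\,\omega(|s-s'|),\qquad \omega(u)=\{u\log(e\tau/u)\}^{1/2}.\tag{2}$$

By Lévy's modulus of continuity, almost every Brownian path satisfies (2) for some finite $A_0$. The function $\omega$ is increasing and concave on $[0,\tau]$.

The fitted curvature of signature $i$ is $(\kappa_0+f_x)\circ h_i$. Define

$$E(f,\theta)=\frac12\sum_i\int_0^\tau\{(\kappa_0+f)\circ h_i-\kappa_i^*\}^2\,ds,\qquad N_\theta(f)=\sum_i\int_0^\tau f\circ h_i\,dW_i .$$

Integrands against $W_i$ will have bounded variation, so these integrals are defined pathwise. Up to a term free of $(x,\theta)$, the log-likelihood is

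$$\ell(x,\theta)=-\sigma^{-2}E(f_x,\theta)+\sigma^{-1}N_\theta(\kappa_0+f_x).\tag{3}$$

### 2.3 Prior Specification

The knots have a Strauss prior with parameters $\beta>0$, $0<\gamma\le1$, and $\rho>0$. Two knots are *close* if their times are within $\rho$, and $q(x)$ is the number of close pairs. The posterior $\pi$ has density proportional to

$$g(x,\theta)=e^{\ell(x,\theta)}\beta^{|x|}\gamma^{q(x)}\psi(x,\theta)\tag{4}$$

with respect to $\nu(dx)\,d\theta$. The warping prior $\psi$ may be any measurable function lying between two fixed positive constants. This covers both the landmark registration prior and the curve registration prior of McKeague (2005), whose cost functions are bounded.

### 2.4 Sampling From the Posterior

A sweep first updates the $d$ coordinates of $\theta$ in turn by random-walk Metropolis steps. The proposals are normal with a fixed variance and are rejected if they leave $[a,\tau]$. The sweep then proposes, with probability $1/2$ each, the birth of a uniform point of $\mathcal B$ or the death of a uniformly chosen knot. A death proposal at $x=\emptyset$ does nothing. Every Hastings ratio is the ratio of the new to the old value of

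$$\tilde g(x,\theta)=g(x,\theta)\,|\mathcal B|^{|x|}/|x|!.$$

Each update is reversible with respect to $\pi$. We write $P$ for the kernel of a sweep.

Positive constants $c$ and $C$, and the meaning of "small $\sigma$," may depend on $n,p,\tau,\epsilon,a,\beta,\gamma,\rho,A,A_0$, the bounds on $\psi$, and the proposal variance. They do not otherwise depend on the curvatures or the noise, and the constants never depend on $\sigma$ or on the state.

### 2.5 Rates of Convergence

*A Bound From Every State.* Theorem A.1 shows that, for $a\ge0$, $0<\gamma\le1$, and every state and $m\ge0$,

$$\|P^m((x,\theta),\cdot)-\pi\|_{\rm TV}\le\exp\big\{C(\sigma^{-2}+|x|^2)-m\,e^{-C/\sigma^2}\big\}.\tag{5}$$

*The Exact Exponential Rate.* For the rest of this section, suppose that $a>0$ and $\gamma<1$. Let $\mathcal F$ be the set of measurable $f:[0,\tau]\to[-\epsilon,\epsilon]$ with $f(\tau)=0$. The sampler changes $\theta$ while the spline is held fixed, so a single spline must serve both the old and the new warp. This leads to

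$$H(\theta,\theta')=\inf_{f\in\mathcal F}\max\{E(f,\theta),E(f,\theta')\}.\tag{6}$$

A *chain* from $\theta$ to $\theta'$ is a sequence $\theta=\theta^0,\dots,\theta^k=\theta'$ in $\Theta$, with $k\ge1$, whose consecutive terms differ in at most one coordinate. Let $H^*(\theta,\theta')$ be the infimum of $\max_lH(\theta^{l-1},\theta^l)$ over these chains. The *registration barrier* is

$$\Gamma=\sup_{\theta,\theta'\in\Theta}\big[H^*(\theta,\theta')-\max\{H(\theta,\theta),H(\theta',\theta')\}\big]\ge0.\tag{7}$$

It involves neither the noise nor $\beta,\gamma,\rho,\psi$.

The relaxation time $T$ is the least $m$ for which $P^m$ has norm at most $1/2$ on the mean-zero functions in $L^2(\pi)$. Theorem A.2 shows that, for small $\sigma$,

$$\Big|\log T-\frac{\Gamma}{\sigma^2}\Big|\le\frac C\sigma.\tag{8}$$

The function $H$ is Lipschitz (see the Appendix). It follows that $\Gamma=0$ whenever the profile criterion $\theta\mapsto H(\theta,\theta)$ has connected sublevel sets. Indeed, two points of such a set can be joined within it by arbitrarily short steps, and each step can be split into $d$ coordinate moves. In that case $T\le e^{C/\sigma}$.

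Two estimates lie behind (8), both for small $\sigma$. Let $K_\theta$ be the birth–death kernel at a fixed $\theta$, and let $\|K_\theta\|_0$ be its norm on the mean-zero functions in $L^2(\pi(\cdot\mid\theta))$. The first estimate is

$$\sup_{\theta\in\Theta}\|K_\theta\|_0\le1-e^{-C/\sigma}.\tag{9}$$

The second concerns the overlap $\Omega(\theta,\theta')=\int\min\{g(x,\theta),g(x,\theta')\}\,\nu(dx)$:

$$\sup_{\theta,\theta'\in\Theta}\big|\log\Omega(\theta,\theta')+\sigma^{-2}H(\theta,\theta')\big|\le C/\sigma.\tag{10}$$

## 3. EXAMPLES

Both examples hold for every noise path satisfying (2).

*Ambiguous Registration.* Take $\tau=1$, $n=1$, $p=2$, and $a=0$, with any $0<\gamma\le1$. Let the template contain a narrow and a wide copy of a peak that occurs once in the signature. There are fixed Lipschitz curvatures of this kind for which, when $\sigma$ is small,

$$\sup_\theta\|P^m((\emptyset,\theta),\cdot)-\pi\|_{\rm TV}\ge\tfrac14\qquad\text{for all }m\le e^{c/\sigma^2}.\tag{11}$$

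Thus $e^{-C/\sigma^2}$ in (5) cannot be replaced by $e^{-o(1/\sigma^2)}$. The same curvatures have $\Gamma>0$ for all small $a>0$.

*Competing Knots.* Take $n=p=1$, $\gamma<1$, $\rho<\tau$, $\kappa_0=0$, and $a$ sufficiently close to $\tau$. Let the signature have fine detail in three regions, placed so that knots in the middle region repel those in the outer two. The sampler can fit the middle region or the outer ones, but it passes only rarely between these fits. For each small $\sigma$ there is a curvature of this kind, with $A$ independent of $\sigma$, such that

$$\Gamma=0\qquad\text{and}\qquad T\ge e^{c/\sigma}.\tag{12}$$

Thus the uniform remainder in (8) cannot be replaced by $o(1/\sigma)$.

## 4. DISCUSSION

For $a>0$ and $\gamma<1$, formula (8) separates two causes of slow convergence. Registration contributes $\Gamma/\sigma^2$ to $\log T$, and no fixed choice of Strauss parameters or proposal variance changes that term. The knots contribute at most a multiple of $1/\sigma$, and their repulsion can make the contribution that large. When $\Gamma>0$, effort is therefore better spent on new warping moves than on tuning the knot prior.

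Some questions remain. For $a=0$ or $\gamma=1$ we have found the worst-case order of the rate, but not its exponential constant. When $a=0$, a warp can compress data into an interval too short for births to find, and our proof of (9) does not apply. The curvature in (12) varies with $\sigma$, so a fixed smooth signature may have a smaller remainder. We have also not tracked the dependence of the constants on $n$ and $p$.

## APPENDIX: PROOFS

Put $L=\log(e/\sigma)$, and note that $\sigma L\le1$. We write $X\lesssim Y$ for $X\le e^{C/\sigma}Y$.

### Basic Estimates

Until further notice, $a\ge0$ and $0<\gamma\le1$. Integration by parts and (2) give, for an interval $I$,

$$\Big|\int_I\phi\,dW_i\Big|\le A_0\,\omega(|I|)\big(\sup\nolimits_I|\phi|+\operatorname{var}_I\phi\big),\tag{A.1}$$

where $\operatorname{var}$ denotes total variation. Suppose that $|\phi|\le2\epsilon$ and that $\phi$ has $k$ linear pieces, with jumps allowed. Then for each $\zeta>0$,

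$$\sigma^{-1}\Big|\int\phi\,dW_i\Big|\le\zeta\sigma^{-2}\int\phi^2+C_\zeta kL.\tag{A.2}$$

To see this, take a piece of length $u$ on which $\sup|\phi|=b$. On that piece $\int\phi^2\ge ub^2/4$, and its contribution to the left side is at most

$$3A_0\sigma^{-1}b\,\omega(u)\le\zeta\sigma^{-2}ub^2/4+9A_0^2\zeta^{-1}\log(e\tau/u).$$

This suffices if $u\ge\sigma^3$, and otherwise $\sigma^{-1}\omega(u)\le C$.

By (A.1) and the concavity of $\omega$, we also have $|\int\phi\,dW_i|\le C\{k\log(ek)\}^{1/2}$. Composition with $h_i$ adds at most $p+1$ pieces and does not increase variation. Hence $|N_\theta(\kappa_0)|\le C$ and

$$\sigma^{-1}|N_\theta(f_x)|\le C\sigma^{-2}+\tfrac14|x|\log(|x|+1).\tag{A.3}$$

Dividing $[0,\tau]$ into finitely many intervals shorter than $\rho$ and counting pairs within them gives

$$q(x)\ge c|x|^2-|x|.\tag{A.4}$$

Let $k_\sigma=1/\sigma$ if $\gamma<1$, and $k_\sigma=1/(\sigma^2L)$ if $\gamma=1$.

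**Lemma A.1.** For every $R_0$ there is a constant $C_1$ such that, if $|x|>C_1k_\sigma$, at least a quarter of the knots $\xi\in x$ have a death Hastings ratio of at least $R_0$. If $\gamma<1$, these knots also satisfy $g(x\setminus\xi,\theta)\ge g(x,\theta)$.

*Proof.* Let $k=|x|$. Deleting $\xi$ changes $f_x$ by a tent function $\phi_\xi$ of height at most $2\epsilon$, and at each time at most two of these tents are nonzero. Let $u_\xi$ be the largest length, over $i$, of the interval $\{\phi_\xi\circ h_i\ne0\}$. Then $\sum_\xi u_\xi\le2n\tau$, so at least half of the knots have $u_\xi\le4n\tau/k$. For those knots, (A.1) gives

$$|\ell(x,\theta)-\ell(x\setminus\xi,\theta)|\le C\sigma^{-2}/k+C\sigma^{-1}\{\log(ek)/k\}^{1/2}.$$

If $\gamma=1$ and $C_1$ is large, the right side is at most $L$. The Hastings ratio is then at least $ck\sigma\ge cC_1$.

If $\gamma<1$, the right side is at most $C/\sigma$, with $C$ independent of $C_1\ge1$. Divide $[0,\tau]$ into $m_0$ intervals shorter than $\rho$. At most $k/4$ knots lie in intervals holding fewer than $k/(4m_0)$ knots. So at least $k/4$ knots satisfy the displayed bound and are close to at least $k/(4m_0)-1$ others. Deleting one of them increases $\log g$ by at least $ck-C/\sigma$, which is as large as we wish when $C_1$ is large. ∎

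Now suppose that $a>0$. Call the points $h_i(j\tau/p)$ the *breakpoints* of $\theta$. On $[0,h_i(\tau))$ the inverse $h_i^{-1}$ is piecewise linear, with slope $w_i\le\tau/(pa)$. Set $w_i=0$ elsewhere. Define $w_\theta=\sum_iw_i$ and $w_\theta r_\theta=\sum_iw_i(\kappa_i^*\circ h_i^{-1}-\kappa_0)$, with $r_\theta=0$ where $w_\theta=0$. For $f\in\mathcal F$, a change of variables gives

$$E(f,\theta)=E(0,\theta)+\int_0^\tau w_\theta\big(\tfrac12f^2-fr_\theta\big)\,dt.\tag{A.5}$$

Between consecutive breakpoints, $w_\theta$ is constant and $r_\theta$ is bounded and Lipschitz, uniformly in $\theta$. The breakpoints and the coefficients of the linear pieces of $h_i^{-1}$ are Lipschitz in $\theta$. Thus $w_\theta$ and $w_\theta r_\theta$ are Lipschitz in $\theta$ as elements of $L^1$. Since $E(0,\cdot)$ is Lipschitz, so is $E(f,\cdot)$, uniformly over $\mathcal F$. Consequently $H$ is Lipschitz with constant $C$.

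### Proof of (9)

We use the method of paths and flows (Diaconis and Stroock 1991; Sinclair 1992). The paths move an interface from left to right, as is familiar for spin systems (e.g., Berger, Kenyon, Mossel, and Peres 2005). They treat crowded regions first, so that deletions pay for the repulsion caused by insertions.

Fix $\theta$, suppress it from the notation, and normalize $g$ to integrate to 1. For bounded $F$, put

$$\Psi(z)=\sum_{\xi\in z}\min\{g(z),g(z\setminus\xi)\}\{F(z)-F(z\setminus\xi)\}^2 .$$

The Dirichlet form $\mathcal D(F)=\langle F,(I-K_\theta)F\rangle$ satisfies

$$\mathcal D(F)=\frac12\int\sum_{\xi\in z}\min\Big\{\frac{g(z)}{|z|},\frac{g(z\setminus\xi)}{|\mathcal B|}\Big\}\{F(z)-F(z\setminus\xi)\}^2\,\nu(dz)\ge c\int_{z\ne\emptyset}\frac{\Psi(z)}{|z|}\,\nu(dz).\tag{A.6}$$

*Removing Surplus Knots.* Let $k_1=C_1/\sigma$, with $C_1$ from Lemma A.1. Starting at $x$, repeatedly delete a knot chosen uniformly among those whose deletion does not decrease $g$. Stop at the first configuration $X$ with $|X|\le k_1$. By the lemma, a given knot of a current configuration $z$ is chosen with probability at most $4/|z|$. Using $(\sum_{j\ge1}b_j)^2\le\sum_j2^jb_j^2$, we obtain

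$$g(x)\,\mathbb E\{F(x)-F(X)\}^2\le4\sum_{\emptyset\ne z\subset x}2^{|x\setminus z|+1}\Psi(z)/|z|.$$

For any constant $b$, we also have

$$g(x)\,\mathbb E\{F(X)-b\}^2\le\sum_{z\subset x,\ |z|\le k_1}g(z)\{F(z)-b\}^2 .$$

Integrating by means of (1) and (A.6) gives

$$\int(F-b)^2g\,d\nu\le C\mathcal D(F)+C\int_{|x|\le k_1}(F-b)^2g\,d\nu.\tag{A.7}$$

*Cells and Blocks.* For an interval $I\subset[0,\tau)$, let

$$U_I(f)=\sigma^{-2}\int_Iw\big(\tfrac12f^2-fr\big)\,dt-\sigma^{-1}N(f\mathbf 1_I).$$

This is additive in $I$, and $\ell(x)=\ell(\emptyset)-U_{[0,\tau)}(f_x)$. Divide $[0,\tau)$ into $M=\lceil\sigma^{-5}\rceil$ equal *cells*. If $f$ and $f'$ are bounded by $\epsilon$ and have $O(1/\sigma)$ linear pieces, then (A.1) gives

$$\begin{aligned}|U_I(f)|&\le C&&\text{if $I$ is a cell},\\ |U_I(f)-U_I(f')|&\le C&&\text{if $|f-f'|\le\epsilon/M$ on the interval $I$}.\end{aligned}\tag{A.8}$$

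Group consecutive cells into $J\le C\sigma^{-1/2}$ *blocks* of length at most $\sigma^{1/2}$, in such a way that each cell containing a breakpoint is a block by itself. A block is *long* if it has at least five cells.

For a long block $D$, let $c_D$ be the point of $[-\epsilon,\epsilon]$ nearest to $r(t_D)$, where $t_D$ is the midpoint of $D$. For any configuration $y$, the function $\phi=f_y-c_D$ satisfies $\phi\,\{c_D-r(t_D)\}\ge0$. Hence, on $D$,

$$\big(\tfrac12f_y^2-f_yr\big)-\big(\tfrac12c_D^2-c_Dr\big)\ge\tfrac12\phi^2-C\sigma^{1/2}|\phi|\ge\tfrac14\phi^2-C\sigma .$$

Apply (A.2) with $\zeta=1/4$. For every interval $I\subset D$ containing $k$ knot times of $y$, we get

$$U_I(c_D)\le U_I(f_y)+C\sigma^{-1/2}+CkL.\tag{A.9}$$

*The Route.* From each $x$ with $|x|\le k_1$ we construct a random sequence of single insertions and deletions. It has three stages.

In the first stage, delete all knots except the first and last in each cell, and call the result $y$. This changes the spline in at most $k_1$ cells. By (A.8), every configuration $z$ visited has $g(z)\gtrsim g(x)$.

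For each cell $j$ of each long block $D$, now draw two points of $\mathcal B$ with times in that cell. The *tracer* $\xi_j$ is uniform on the points whose height is within $\epsilon/M$ of $f_y$. The *target* $\xi_j^*$ is uniform on those whose height is within $\epsilon/M$ of $c_D$. Given $x$, these points are independent, with densities at most $CM^2$.

To *flatten* a long block with cells $j_1,\dots,j_2$, insert $\xi_{j_1}$ and then do the following for $j=j_1+1,\dots,j_2-1$:

- Insert $\xi_{j+1}$.
- Delete the knots of $y$ in cell $j$, and delete $\xi_j$ if it is present.
- Insert $\xi_j^*$.
- Delete $\xi_{j-1}^*$ if $j-1>j_1+1$.

At most five inserted points are present in the block at any time. The four left at the end are $\xi_{j_1},\xi^*_{j_1+1},\xi^*_{j_2-1},\xi_{j_2}$.

The second stage flattens all long blocks, in the following order. Group the blocks into $m_0\le C$ zones of diameter less than $\rho$. Call the knots of $y$ not yet deleted *survivors*, and let $k$ be their current number. While $k>C_2J$, choose a zone with the most survivors and flatten a block with the most survivors in that zone. This block has at least $C_2/m_0$ survivors. Blocks that are not long, or are already flattened, have at most eight, so the choice is legitimate for a large constant $C_2$. Once $k\le C_2J$, flatten the remaining long blocks from left to right.

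The third stage deletes all remaining survivors and tracers. The final configuration $Y$ consists of two targets in each long block, and its law does not depend on $x$. The route has $O(M)$ steps, and every configuration on it has $O(1/\sigma)$ knots.

*The Density Along the Route.* Let $z$ be visited in the second or third stage. Apart from $O(J)$ cells, $[0,\tau)$ splits into $O(J)$ intervals of two kinds. On the first kind, $|f_z-f_y|\le\epsilon/M$. An interval of the second kind lies in a long block $D$, contains no survivors, and has $|f_z-c_D|\le\epsilon/M$. By (A.8) and (A.9),

$$\ell(z)\ge\ell(y)-C/\sigma-CL\,|y\setminus z|.\tag{A.10}$$

Next consider a flattening begun with $k>C_2J$ survivors. It deletes at least $C_2/m_0-4$ of them, each close to at least $k/m_0-1$ others. For large $C_2$, the number of close pairs of survivors therefore falls by at least

$$\tfrac12(C_2/m_0-4)(k/m_0-1)\ge8k.$$

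The four points left behind form at most $4k$ close pairs with survivors, which is at most half of this decrease.

There are three other sources of close pairs involving inserted points. Flattenings begun with $k\le C_2J$ create $O(J^2)$ pairs with survivors. A flattening in progress creates at most $5k_1$ such pairs. The inserted points form $O(J^2)$ pairs among themselves. Since $q(y)-q(y\cap z)\ge q(y\setminus z)$, it follows that

$$q(z)\le q(y\cap z)+\tfrac12\{q(y)-q(y\cap z)\}+C/\sigma\le q(y)-\tfrac12q(y\setminus z)+C/\sigma .$$

Combining this with (A.4), (A.10), and $\gamma<1$ gives

$$\log\{g(z)/g(y)\}\ge c\,|y\setminus z|^2-CL\,|y\setminus z|-C/\sigma\ge-CL^2-C/\sigma .$$

Thus $g(z)\gtrsim g(x)$ along the whole route.

*Integrating Over Routes.* Each visited configuration is contained in $x\cup u$, where $u$ consists of at most $4J+5$ tracers and targets. Assigning each step to its larger endpoint, we find that

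$$g(x)\{F(x)-F(Y)\}^2\lesssim\sum_u\sum_{z\subset x\cup u}\Psi(z).$$

There are at most $(2M+1)^{4J+5}$ choices of indices for $u$. A choice with $j$ points has joint density at most $(CM^2)^j$, and (1) gives

$$\int_{|x|\le k_1}\int_{\mathcal B^j}\sum_{z\subset x\cup u}\Psi(z)\,du\,\nu(dx)\le(k_1+j)^je^{|\mathcal B|}\int_{|z|\le k_1+j}\Psi\,d\nu .$$

All of these factors are at most $e^{CJL}\le e^{C/\sigma}$. Take $b=\mathbb EF(Y)$. Jensen's inequality, (A.6), and (A.7) yield

$$\operatorname{Var}F\lesssim\mathcal D(F).\tag{A.11}$$

This extends to all square-integrable $F$ by approximation.

*The Negative Spectrum.* Let $v(x)=K_\theta(x,\{x\})$ and $\bar v=\int vg\,d\nu$, and let $p_k$ be the probability under $g$ of having $k$ knots. By reversibility, the stationary probabilities of a move from $k$ to $k+1$ knots and of the reverse move are equal. Each is therefore at most $\frac12\min(p_k,p_{k+1})$. Hence

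$$\bar v\ge1-\sum_k\min(p_k,p_{k+1})\ge\max_kp_k\ge c\sigma .$$

The last step uses $\sum_{k\le k_1}p_k\ge c$, which is (A.7) with $F=1$ and $b=0$.

For $\tilde F=(-1)^{|x|}F$ we have $\langle F,(I+K_\theta)F\rangle=\mathcal D(\tilde F)+2\int vF^2g\,d\nu$. The mean $\mu$ of $\tilde F$ satisfies $\bar v\mu^2\le2\int vF^2g\,d\nu+2\operatorname{Var}\tilde F$. By (A.11),

$$\bar v\,\|F\|^2\le3\operatorname{Var}\tilde F+2\int vF^2g\,d\nu\lesssim\langle F,(I+K_\theta)F\rangle .$$

Together with (A.11), this proves (9). ∎

### Proof of (10)

For $0\le\lambda\le1$, put $E_\lambda=\lambda E(\cdot,\theta)+(1-\lambda)E(\cdot,\theta')$ and $w_\lambda=\lambda w_\theta+(1-\lambda)w_{\theta'}$. For $0<\lambda<1$, let $f_\lambda$ be the truncation to $[-\epsilon,\epsilon]$ of

$$\{\lambda w_\theta r_\theta+(1-\lambda)w_{\theta'}r_{\theta'}\}/w_\lambda,$$

with $f_\lambda=0$ where $w_\lambda=0$. Define $f_0$ and $f_1$ as pointwise limits. Between the breakpoints of $\theta$ and $\theta'$, the function $f_\lambda$ is Lipschitz with constant $C$. By (A.5),

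$$E_\lambda(f)\ge E_\lambda(f_\lambda)+\frac12\int w_\lambda(f-f_\lambda)^2,\qquad f\in\mathcal F.\tag{A.12}$$

The difference $E(f_\lambda,\theta)-E(f_\lambda,\theta')$ is continuous in $\lambda$. Choose $\lambda=1$ if it is nonnegative there. Failing that, choose $\lambda=0$ if it is nonpositive there, and otherwise choose a zero. In each case,

$$\max\{E(f_\lambda,\theta),E(f_\lambda,\theta')\}=E_\lambda(f_\lambda)=H(\theta,\theta').$$

Divide $[0,\tau)$ into $O(\sigma^{-1/2})$ intervals of length at most $\sigma^{1/2}$, with no breakpoints in their interiors. Let $\bar f\in\mathcal F$ be the step function formed by averaging $f_\lambda$ over them. Its variation is at most $C$, and $|\bar f-f_\lambda|\le C\sigma^{1/2}$.

For the upper bound, (A.1) shows that $|N_\theta(\kappa_0+\bar f)|\le C$, and likewise for $\theta'$. Apply (A.2) with $\zeta=1/4$ to $(f_x-\bar f)\circ h_i$, for both warps. Then (A.12) gives

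$$\lambda\ell(x,\theta)+(1-\lambda)\ell(x,\theta')\le-\sigma^{-2}H(\theta,\theta')+C/\sigma+CL|x| .$$

The smaller of the two log-likelihoods obeys the same bound. By (A.4), $e^{CL|x|}\beta^{|x|}\gamma^{q(x)}\le e^{CL^2}$. Since $\nu$ is finite, $\Omega\lesssim e^{-H/\sigma^2}$.

For the lower bound, note that $\bar f-f_\lambda$ has mean zero on each interval. On that interval $w_\theta$ is constant and $f_\lambda-r_\theta$ varies by $O(\sigma^{1/2})$. Thus $E(\bar f,\theta)\le E(f_\lambda,\theta)+C\sigma$ by (A.5), and likewise for $\theta'$.

In each interval longer than $4\sigma^3$, place one knot within $\sigma^3$ of each end, at a height within $\sigma^3$ of $\bar f$. The resulting configurations have $O(\sigma^{-1/2})$ knots and form a set of $\nu$-measure at least $\exp(-CL\sigma^{-1/2})$. For each of them, $\operatorname{var}f_x\le C$, $\int|f_x-\bar f|\le C\sigma^{5/2}$, and $q(x)\le C/\sigma$. By (3) and (A.1), both $g(x,\theta)$ and $g(x,\theta')$ are $\gtrsim e^{-H/\sigma^2}$. Integration completes the proof. ∎

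### Proof of (11)

Let $Q(u)=\max\{0,\min(u,1-u)\}$. For $0<b<1/10$ and $R\ge1$, set

$$\kappa_1^*(s)=RQ(2s-1),\qquad\kappa_0(t)=RQ(2t-1)+RQ\{(t-\tfrac14)/b\}.$$

Then $E(0,\theta)=R^2e_b(\theta)$, where $e_b$ is continuous and free of $R$. We have $e_b(\frac14,b)=0$ and $e_b(\frac12,\frac12)\le b$. Let $S_0$ and $S_1$ be the open squares of half-width $1/10$ about $(\frac14,0)$ and $(\frac12,\frac12)$, intersected with $\Theta$. No change of a single coordinate leads from one to the other.

We claim that $e_b$ is bounded away from zero outside $S_0\cup S_1$, uniformly for small $b$. If not, there are sequences $b\to0$ and $\theta\to\bar\theta\notin S_0\cup S_1$ with $e_b(\theta)\to0$. Consider the second half of the signature. If $\bar\theta_2>0$, the narrow peak is negligible in the limit, so

$$Q\{2\min(\bar\theta_1+\bar\theta_2u,1)-1\}=Q(u),\qquad0\le u\le1.$$

Comparing slopes and peak positions gives $\bar\theta=(\frac12,\frac12)$, a contradiction. If $\bar\theta_2=0$, then $\bar\theta_1\ne\frac14$. The fitted curvature then tends to a constant on the second half, which is again a contradiction.

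We can therefore fix $b$ and $e_0>0$ so that $e_b\ge2e_0$ outside $S_0\cup S_1$ and $e_b\le e_0$ on a small ball in each $S_j$. Moreover, $|E(f,\theta)-R^2e_b(\theta)|\le CR$ for $f\in\mathcal F$, and $|N_\theta(\kappa_0)|\le CR$. In this proof $C$ is independent of $R$. By (A.3),

$$\int g(x,\theta)\,\nu(dx)\le e^{(-R^2e_b(\theta)+CR)/\sigma^2},\qquad g(\emptyset,\theta)\ge e^{(-R^2e_b(\theta)-CR)/\sigma^2}.$$

Let $\mu_j$ be the law with $x=\emptyset$ and $\theta$ uniform on the ball in $S_j$. Every update preserves $\pi$. Starting from $\mu_j$, the probability of being outside $S_0\cup S_1$ after any given update is therefore at most

$$\|d\mu_j/d\pi\|_\infty\;\pi(\theta\notin S_0\cup S_1)\le e^{(-R^2e_0+CR)/\sigma^2}.$$

Fix $R$ large. By a union bound, for small $\sigma$ the chain stays in $S_j$ for $e^{c/\sigma^2}$ sweeps with probability at least $3/4$. One of the two sets has posterior probability at most $1/2$, which gives (11).

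For small $a>0$, both balls meet $\Theta$. Every chain between them visits a point where $H(\theta,\theta)\ge2R^2e_0-CR$, so $\Gamma\ge R^2e_0-CR>0$. ∎

### Proof of (12)

Choose disjoint open intervals $I_1',I_2',I_3'$ in $(0,\tau)$ such that $I_1'\cup I_2'$ and $I_2'\cup I_3'$ have diameter less than $\rho$, while $I_1'$ and $I_3'$ are more than $\rho$ apart. Choose closed subintervals $I_l\subset I_l'$ of positive length. Take $a$ so close to $\tau$ that $h_1(I_l)\subset I_l'$ for all $\theta$.

Put $k=\lceil\sigma^{-1/2}\rceil$, $\vartheta=\log(1/\gamma)$, and $(\lambda_1,\lambda_2,\lambda_3)=(1,\frac32,1)$. Divide each $I_l$ into $k$ equal slots. At the center of each slot place a symmetric triangular spike that occupies a fraction $1/R$ of the slot, where $R\ge4$ is a constant to be chosen. For a spike in $I_l$, choose the height so that

$$\tfrac12\sigma^{-2}\int(\text{spike})^2=3\vartheta k\lambda_l .$$

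Let $\kappa_1^*$ be the sum of the spikes. Their heights and widths are of order $1/k$, so their slopes are bounded independently of $\sigma$. For small $\sigma$ the heights are below $\epsilon$. Then $H(\theta,\theta)=0$ for every $\theta$, and hence $\Gamma=0$.

Suppose that $f=f_x\circ h_1$ has at most two vertices inside a slot of length $u$. A linear piece that meets the spike either has length at least $u/8$ within the slot, or lies between two such pieces. By continuity, $f^2\le Cu^{-1}\int_{\rm slot}f^2$ on the support of the spike. The Cauchy–Schwarz inequality then gives

$$\int_{\rm slot}(f-\kappa_1^*)^2\ge(1-C/R)\int_{\rm slot}(\kappa_1^*)^2,$$

with an absolute constant $C$.

Let $kb_l$ be the number of knots with times in $I_l'$, and let $kb_0$ be the number of other knots. At most $kb_l/3$ slots of $I_l$ contain three or more vertices. With $\phi=f_x\circ h_1-\kappa_1^*$, it follows that

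$$\tfrac12\sigma^{-2}\int\phi^2\ge(1-C/R)\,\vartheta k^2\sum_{l=1}^3\lambda_l(3-b_l)_+ .$$

Up to an additive constant, $\ell=-\frac12\sigma^{-2}\int\phi^2+\sigma^{-1}\int\phi\,dW_1$. We choose the constant so that $\ell$ equals this expression plus $3\vartheta k^2\sum_l\lambda_l$. Define

$$\Phi(b)=\sum_{l=1}^3\big(\lambda_lb_l-\tfrac12b_l^2\big)-b_2(b_1+b_3).$$

Take $R$ large and $\zeta$ small. Then (A.2) and (A.4) give

$$\log g(x,\theta)\le\vartheta k^2\{\Phi(b)-cb_0^2+\tfrac1{32}\}+C(|x|+k)L .$$

Let $S=\{kb_2\le\lfloor k/2\rfloor\}$ and $\partial S=\{kb_2=\lfloor k/2\rfloor\}$. The maximum of $\Phi$ at $b_2=\frac12$ is $\frac78$. The negative quadratic terms absorb $C|x|L$ at a cost of $o(k^2)$. Thus the integral of $g$ over $\partial S$ is at most $\exp[\vartheta k^2\{\frac{29}{32}+o(1)\}]$.

For lower bounds, fit a spike by placing three knots within $\sigma^3$ of its warped vertices. Fitting $\lfloor k/3\rfloor$ spikes in each of $I_1$ and $I_3$ gives states in $S$, with $\Phi\to\Phi(1,0,1)=1$. Fitting $\lfloor k/2\rfloor$ spikes in $I_2$ gives states outside $S$, with $\Phi\to\Phi(0,\frac32,0)=\frac98$.

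For every $\theta$, each of these families has $\nu$-measure at least $e^{-CkL}$. On both, (A.2) with small $\zeta$ gives $\log g\ge\vartheta k^2\{\Phi(b)-\frac1{32}-o(1)\}$. Hence

$$\pi(\partial S)\le e^{-ck^2}\min\{\pi(S),1-\pi(S)\}.$$

The sampler can leave $S$ only by a birth from $\partial S$. By stationarity and the definition of $T$,

$$\tfrac12\pi(S)\{1-\pi(S)\}\le\langle\mathbf 1_S,\mathbf 1_S-P^T\mathbf 1_S\rangle\le T\pi(\partial S).$$

Since $k^2\ge1/\sigma$, this proves (12). ∎

**Theorem A.1.** Under the assumptions of Sections 2.1–2.4, with $a\ge0$ and $0<\gamma\le1$, the bound (5) holds for every state, every $m\ge0$, and every $0<\sigma\le1$.

*Proof.* The drift function is a small negative power of the density, as in Roberts and Tweedie (1996) and Fort, Moulines, Roberts, and Rosenthal (2003). The minorization passes through the empty configuration, as in Geyer and Møller (1994).

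Let $\chi(k)=k^2$ if $\gamma<1$, and $\chi(k)=k\log(k+1)$ if $\gamma=1$. By (A.3), (A.4), and Stirling's formula,

$$c\chi(|x|)-C\sigma^{-2}\le-\log\tilde g(x,\theta)\le C\chi(|x|)+C\sigma^{-2}.\tag{A.13}$$

Note that $\chi(k)=O(\sigma^{-2})$ if and only if $k=O(k_\sigma)$.

*Drift.* Put $\delta=1/(100d)$ and $V=(\sup\tilde g/\tilde g)^\delta\ge1$. A proposal with Hastings ratio $R$ changes $V$ by an expected relative amount $\min(1,R)(R^{-\delta}-1)\le\delta$. Apply Lemma A.1 with $R_0=2^{1/\delta}$. If $|x|>C_1k_\sigma$, then with probability at least $1/8$ the knot update reduces $V$ by half or more. The warping updates leave $x$ unchanged, so

$$PV\le(1+\delta)^d\big(1+\delta-\tfrac1{16}\big)V\le0.96\,V .$$

If $|x|\le C_1k_\sigma$, then $PV\le(1+\delta)^{d+1}V\le e^{C/\sigma^2}$ by (A.13). Hence there is $b=e^{C/\sigma^2}$ such that $P^mV\le0.96^mV+b$ for all $m$. Truncation and stationarity give $\pi(V)\le b$.

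*Minorization.* By (A.13), on $\{V\le100b\}$ we have $|x|<m_1$ for an integer $m_1\le Ck_\sigma$. Delete the knots in the following order. As long as some knot lies strictly above the chord joining its neighbors, delete such a knot; this lowers $f_x$. When there is none, $f_x$ is convex, and every further deletion raises it and preserves convexity.

The tents $\phi_j$ removed in this way satisfy $\sum_j|\phi_j|\le4\epsilon$ pointwise. At fixed $\theta$, (A.2) shows that the absolute changes in $\ell$ sum to at most

$$C\sigma^{-2}\sum_{i,j}\int|\phi_j\circ h_i|+Cm_1L\le C\sigma^{-2}.$$

In each sweep, with probability at least $c/m_1$, all warping proposals fall outside $[a,\tau]$ and the required death is proposed. So the whole sequence of deletions has probability at least $(c/m_1)^{m_1}e^{-C/\sigma^2}\ge e^{-C'/\sigma^2}$.

An empty configuration stays empty during a sweep with probability at least $1/2$. At $x=\emptyset$, each warping update has a density of at least $e^{-C/\sigma^2}$ on $[a,\tau]$. Let $\mu$ be the uniform law on $\{\emptyset\}\times\Theta$. We conclude that

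$$P^{m_1}(z,\cdot)\ge\alpha\mu\quad\text{whenever }V(z)\le100b,\qquad\text{where }\alpha=e^{-C/\sigma^2}.$$

*Contraction.* Following Hairer and Mattingly (2011), put

$$\Delta(z,z')=\mathbf 1_{\{z\ne z'\}}\Big[2+\frac{\alpha}{2b}\{V(z)+V(z')\}\Big].$$

Take $z\ne z'$ and write $\Delta(z,z')=2+u$. If $u\ge50\alpha$, any coupling of $m_1$ sweeps has expected distance at most $2+0.98u$. Otherwise both states lie in $\{V\le100b\}$, and the minorization provides a coupling with expected distance at most $2-\alpha+0.96u$. Both bounds are at most $(1-\alpha/52)(2+u)$. Coupling with a stationary chain gives

$$\|P^m(z,\cdot)-\pi\|_{\rm TV}\le2V(z)(1-\alpha/52)^{\lfloor m/m_1\rfloor}.$$

Now (5) follows from (A.13). ∎

*Remark.* This proof uses only that $\kappa_0$ has bounded variation and that $\kappa_0$ and the $\kappa_i^*$ are bounded. It also covers the likelihood computed from left-endpoint sums on a regular grid, uniformly in the mesh. That likelihood is (3) with each $h_i$ frozen at the left endpoint of each grid interval. The only change is that $ub^2/4$ becomes $ub^2/16$ in the proof of (A.2), because a linear function has at least half of its maximal modulus on at least a quarter of any set of consecutive grid points.

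**Theorem A.2.** Under the assumptions of Sections 2.1–2.4, suppose that $a>0$ and $\gamma<1$. Then, for small $\sigma$,

$$\exp(\Gamma/\sigma^2-C/\sigma)\le T\le\exp(\Gamma/\sigma^2+C/\sigma).$$

Moreover, the norm of $P$ on the mean-zero functions in $L^2(\pi)$ is at most $1-\exp(-\Gamma/\sigma^2-C/\sigma)$.

*Proof.* Let $\mathcal Z=\iint g\,d\nu\,d\theta$, and let $\mathcal W$ be the sum of the Dirichlet forms of the $d$ warping updates. The marginal density of $\theta$ is $\Omega(\theta,\theta)/\mathcal Z$. The proposal density is bounded above and below on $[-\tau,\tau]$. So, for a function $u$ of $\theta$ alone, $\mathcal Z\,\mathcal W(u)$ lies within constant factors of

$$\sum_{j=1}^d\int_\Theta\int_a^\tau\{u(\theta)-u(\theta')\}^2\,\Omega(\theta,\theta')\,d\theta_j'\,d\theta,\tag{A.14}$$

where $\theta'$ differs from $\theta$ only in coordinate $j$.

*Functions of the Warp.* Partition $\Theta$ into $O(\sigma^{-d})$ congruent cubes with side between $c\sigma$ and $\sigma$. Write $\theta_R$ for the center of a cube $R$ and $u_R$ for the Lebesgue average of $u$ over it. Put $G(R,R')=\exp\{-H(\theta_R,\theta_{R'})/\sigma^2\}$. By (10) and the Lipschitz property of $H$, we have $G(R,R')\lesssim\Omega\lesssim G(R,R')$ on $R\times R'$.

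The variance of a function of independent variables is at most half the sum of its expected squared changes when one variable is resampled (Efron and Stein 1981). Applied within a cube, this gives

$$G(R,R)\int_R(u-u_R)^2\,d\theta\lesssim\mathcal Z\,\mathcal W(u).$$

If the centers of $R$ and $R'$ differ in one coordinate, Jensen's inequality gives

$$G(R,R')(u_R-u_{R'})^2\lesssim\mathcal Z\,\mathcal W(u).$$

Let $R_*$ maximize $G(R,R)$. By (7), each $\theta_R$ is joined to $\theta_{R_*}$ by a chain along which $H\le H(\theta_R,\theta_R)+\Gamma+\sigma$. Replace the points of this chain by their cubes and erase loops. The result has $O(\sigma^{-d})$ steps, each changing one coordinate of the center and having $G\gtrsim e^{-\Gamma/\sigma^2}G(R,R)$. The Cauchy–Schwarz inequality gives

$$G(R,R)(u_R-u_{R_*})^2\lesssim e^{\Gamma/\sigma^2}\mathcal Z\,\mathcal W(u).$$

Summing over cubes, we obtain

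$$\operatorname{Var}_\pi u\lesssim e^{\Gamma/\sigma^2}\,\mathcal W(u).\tag{A.15}$$

*Upper Bound.* We pass to the deterministic scan by telescoping losses of squared norm, as in Kwon et al. (2026) and Kwon (2026). Label the updates so that $P=P_{d+1}\cdots P_1$ as an operator, and let $\mathcal D_j$ be the Dirichlet form of $P_j$.

For mean-zero $F$, put $u=\mathbb E_\pi(F\mid\theta)$. By (9), $\|F-u\|^2\lesssim\sum_j\mathcal D_j(F)$. Also $\mathcal W(u)\le2\mathcal W(F)+4d\|F-u\|^2$. Thus (A.15) gives

$$\|F\|^2=\|F-u\|^2+\operatorname{Var}_\pi u\lesssim e^{\Gamma/\sigma^2}\sum_j\mathcal D_j(F).\tag{A.16}$$

Each warping update is positive semidefinite (cf. Baxendale 2005). Indeed, its accepted moves contribute a quadratic form whose kernel is the product of a Gaussian kernel and $\min\{g(x,\theta),g(x,\theta')\}$. Both factors are positive semidefinite, and rejections contribute a nonnegative term. Together with (9), this shows that $I+P_j\ge e^{-C/\sigma}I$ for every $j$.

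Put $F_0=F$ and $F_j=P_jF_{j-1}$. Then

$$\mathcal D_j(F_{j-1})\lesssim\|F_{j-1}\|^2-\|F_j\|^2,\qquad\|F_j-F_{j-1}\|^2\le2\mathcal D_j(F_{j-1}).$$

Since $\mathcal D_j(F)\le2\mathcal D_j(F_{j-1})+4\|F-F_{j-1}\|^2$, it follows that

$$\sum_j\mathcal D_j(F)\le C\sum_j\mathcal D_j(F_{j-1})\lesssim\|F\|^2-\|PF\|^2 .$$

With (A.16), this proves the bound on the norm of $P$, and hence the upper bound on $T$.

*Lower Bound.* Let $u=u(\theta)$ have mean zero. Let $u_0=u,u_1,\dots$ be the functions obtained by applying the factors of $P^T$ one at a time. If step $l$ is a knot update, then $\langle u,u_{l-1}-u_l\rangle=0$, because that update is self-adjoint and fixes $u$. If it is a warping update $P_j$, then the Cauchy–Schwarz inequality and positive semidefiniteness give

$$\langle u,u_{l-1}-u_l\rangle\le\mathcal D_j(u)^{1/2}\big(\|u_{l-1}\|^2-\|u_l\|^2\big)^{1/2}.$$

Summing over $l$ yields $\frac12\|u\|^2\le\langle u,u-P^Tu\rangle\le\{T\,\mathcal W(u)\}^{1/2}\|u\|$. Therefore

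$$\operatorname{Var}_\pi u\le4T\,\mathcal W(u).\tag{A.17}$$

Since $T\ge1$, we may assume that $\Gamma>C_3\sigma$ for a large constant $C_3$. Choose $\theta$ and $\theta'$ that attain the supremum in (7) to within $\sigma$, and put $v=H^*(\theta,\theta')$. Let $S=\{\theta'':H^*(\theta,\theta'')<v\}$, which is open in $\Theta$. Any change of one coordinate that leaves $S$ has $H\ge v$. By (10) and (A.14),

$$\mathcal Z\,\mathcal W(\mathbf 1_S)\lesssim e^{-v/\sigma^2}.$$

Because $H$ is Lipschitz and $C_3$ is large, chains within the cube of $\theta$, or within the cube of $\theta'$, have $H<v$. So $S$ contains the first cube and is disjoint from the second. By (10),

$$\mathcal Z\operatorname{Var}_\pi\mathbf 1_S\gtrsim\exp\big[-\max\{H(\theta,\theta),H(\theta',\theta')\}/\sigma^2\big]\gtrsim e^{(\Gamma-v)/\sigma^2}.$$

Substitution in (A.17) gives $T\gtrsim e^{\Gamma/\sigma^2}$. ∎
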